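\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}

\newcommand{\I}{{\mathbf 1}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\BP}{{\mathbb P}}
\newcommand{\BE}{{\mathbb E}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\bt}{{\mathbf t}}
\newcommand{\be}{{\mathbf e}}
\newcommand{\te}{{\mathrm e}}
\newcommand{\ti}{{\mathrm i}}
\newcommand{\D}{{\mathrm d}}
\DeclareMathOperator{\BV}{Var}
\numberwithin{equation}{section}

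\begin{document}

\title{Sufficiency of the scattering intensity\\ for testing hyperuniformity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask whether the scattering intensity retains all the information that a
point pattern carries about hyperuniformity. The test of Klatt, Last and
Henze keeps only the scattering intensities and treats them as independent
exponential variables. We compare this working likelihood with the exact
likelihood of the pattern, which is a permanent. Our null model is a lattice
with Gaussian or $\alpha$-stable displacements of scale $\sigma$ on a torus
of dimension $d>\alpha$. The alternative moves a small fraction of the points
to uniform positions. We prove that the two score functions agree up to a
relative mean square error $O(1/\sigma)$, uniformly in the system size. If
$\sigma\to\infty$, however slowly, the two likelihood ratios therefore agree
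under local alternatives, and the scattering intensities are asymptotically
sufficient. For each fixed large $\sigma$ they attain the optimal detection
threshold among all tests. For a Gaussian perturbed lattice with $N$ points
in three dimensions, this threshold is of order $N^{1/3}$ moved points. For
small Gaussian displacements the conclusions fail: any diverging number of
moved points can then be detected.
\end{abstract}

\section{Introduction}\label{intro}

A point process is {\em hyperuniform} if its structure factor $S(k)$ tends to
zero with the wave vector $k$; see \cite{TS03,Torquato18}. Since the property
is spectral, so are the statistical methods for studying it. They include
estimators of the structure factor \cite{HGBL23,Mastrilli25}, estimators of
its exponent at the origin \cite{MBL26}, and a test with randomly chosen wave
vectors \cite{Bjorklund26}.

Klatt, Last and Henze \cite{KLH} base their test on a likelihood. Guided by a
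central limit theorem, they replace the pattern by its scattering intensities
$\cS(k)$, model these as independent exponential variables with means
$s+t\|k\|^\alpha$, and test whether $s=0$. In their simulations, a single
sample reveals the loss of one point in ten thousand. Could a test that sees
the positions of all points do better? More precisely, is the exponential
likelihood ratio close to the likelihood ratio of the pattern itself?

For Gaussian time series, the corresponding approximation is due to Whittle
\cite{Whittle53}, and it is known that asymptotically nothing is lost in
passing to an experiment with independent observations \cite{GNZ10}. A point
pattern, however, is not Gaussian, and a central limit theorem for some
statistics does not bound the information in the others. The reduction to
$\cS(k)$ discards the phases and the local geometry, and a missing point
might well be noticed through these.

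In this paper, we answer the question for independently perturbed lattices.
Each site of a lattice on a torus of side length $L$ is displaced by an
isotropic $\alpha$-stable vector of scale $\sigma$, where $\alpha\le 2$ and
$\alpha<d$. This covers all three classes of hyperuniformity, and $\alpha=2$
is the Gaussian case. Under the alternative, a small fraction of the points
is moved to uniform positions. The structure factor then changes exactly as
under the thinnings used in \cite{KLH}. The answer depends on $\sigma$. If
$\sigma$ is large, the exponential likelihood ratio is the true one, up to an
error that is small uniformly in $L$. If $\alpha=2$ and $\sigma$ is small, it
misses the detection threshold by a power of $L$, although the structure
factor has the same form.

The closest earlier work is that of Peres and Sly \cite{PS14}, which
continues \cite{HS13}. They show that the deletion of one point from a
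Gaussian perturbed lattice in dimension $d\ge3$ gives an equivalent law for
large $\sigma$ and a singular law for small $\sigma$. They also treat heavy
tails. Their methods for hiding and for finding one point are ingredients of
our proofs. The new step leads from one point to a number of points that
grows like a power of $L$, and it identifies the likelihood ratio.

Our model is also a {\em permutation mixture}. Han and Niles-Weed
\cite{HNW24} and Liang and Han \cite{LH25} bound the distance between such
mixtures and product measures, and McCullagh \cite{McCullagh14} approximates
permanents of doubly stochastic matrices with entries of comparable size.
These mean-field comparisons correspond to bounded $L/\sigma$, whereas we
allow $L\to\infty$ for fixed $\sigma$. The lower bounds in \cite{Mastrilli25}
apply to all estimators of the structure factor, but they concern worst-case
rates over classes of processes. We know of no earlier result on the
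sufficiency of the scattering intensity for a hyperuniform process.

Section \ref{sprelim} defines the model and the two likelihoods. Section
\ref{sscore} states our main result, Theorem \ref{tscore}, which compares
their derivatives. In Section \ref{ssuff}, we deduce asymptotic sufficiency
and find the limit law of the exact likelihood ratio. Section \ref{sthresh}
gives the detection threshold for fixed large $\sigma$, and Section
\ref{ssmall} treats small $\sigma$. After some remarks on the scope of the
results, we prove Theorem \ref{tscore} in the appendices.

\section{Preliminaries}\label{sprelim}

We fix $d\ge1$ and $\alpha\in(0,2]$ with $\alpha<d$. Unless stated otherwise,
positive constants $c,C$ depend only on $d$ and $\alpha$, and $x\asymp y$
means $cy\le x\le Cy$. For an integer $L\ge2$, let $\T:=\R^d/L\Z^d$,
$\Lambda:=\Z^d/L\Z^d$ and $N:=L^d$. The elements of $\Lambda$ are called
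{\em sites}.

For $\sigma>0$, let $p_\sigma$ be the probability density on $\R^d$ with
Fourier transform $\exp(-(\sigma\|k\|)^\alpha/2)$. For $s\in[0,1/2]$, let
$\mathsf M_s$ be the Markov kernel from $\R^d$ to $\T$ that reduces a point
modulo $L$ with probability $\sqrt{1-s}$, and otherwise replaces it by a
uniform point. Let $Q$ be the image of $p_\sigma$ under $\mathsf M_s$, and
let $q>0$ be its density. Their translates by $z$ are denoted by $Q_z$ and
$q_z$. Given independent $\xi_z$, $z\in\Lambda$, with law $Q$, we observe
\begin{align*}
\eta:=\sum_{z\in\Lambda}\delta_{X_z},\qquad X_z:=z+\xi_z.
\end{align*}
The labels $z$ are not observed. We write $P_s$ for the law of $\eta$ and
$\BE_s$ for expectation. If $\eta$ has the points $y_1,\ldots,y_N$, its
likelihood is the permanent of the matrix $(q_z(y_i))_{i,z}$. The {\em exact
log-likelihood ratio}
\begin{align*}
\ell(s):=\log\frac{\D P_s}{\D P_0}(\eta)
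\end{align*}
is thus a smooth function of $s$ and of the points.

Let $K$ be the set of non-zero vectors in $(2\pi/L)\Z^d\cap(-\pi,\pi]^d$, and
put $e_k(x):=\te^{\ti\langle k,x\rangle}$. For non-zero $k\in(2\pi/L)\Z^d$,
the Fourier coefficient of $Q$ is
$c_k:=\sqrt{1-s}\,\exp(-(\sigma\|k\|)^\alpha/2)$. For $k\in K$, the {\em
scattering intensity} and its mean, the {\em structure factor}, are
\begin{align*}
\cS(k):=\frac1N\Big|\sum_{z\in\Lambda}e_k(X_z)\Big|^2,\qquad
S_s(k):=\BE_s\cS(k)=1-c_k^2.
\end{align*}
Hence $S_0(k)\sim\sigma^\alpha\|k\|^\alpha$ as $k\to0$, and
\begin{align}\label{eS}
S_s(k)=s+(1-s)S_0(k)=(1+s\omega_k)S_0(k),\qquad
\omega_k:=\frac1{\te^{(\sigma\|k\|)^\alpha}-1}.
\end{align}
Hyperuniformity means $s=0$. The first identity in \eqref{eS} also describes
an independent thinning with retention probability $1-s$. Since a thinning
could be detected by counting, our alternative puts the removed points back.

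The {\em exponential log-likelihood ratio} is
\begin{align}\label{eL}
\cL(s):=\frac12\sum_{k\in K}\bigg[\log\frac{S_0(k)}{S_s(k)}
+\frac{\cS(k)}{S_0(k)}-\frac{\cS(k)}{S_s(k)}\bigg].
\end{align}
This is the likelihood of \cite[Section 6]{KLH}, with the exact structure
factor in place of its two-term expansion. The factor $1/2$ accounts for
$\cS(k)=\cS(-k)$. The score and the nominal Fisher information at $s=0$ are
\begin{align}\label{eLprime}
\cL'(s)=\frac12\sum_{k\in K}\frac{\omega_k}{1+s\omega_k}
\bigg(\frac{\cS(k)}{S_s(k)}-1\bigg),\qquad
J:=\frac12\sum_{k\in K}\omega_k^2.
\end{align}
Comparing sums with integrals and using $\alpha<d$, we obtain
\begin{align}\label{esum}
\sum_{k\in K}\omega_k\le CN\sigma^{-d}
\end{align}
for all $\sigma>0$. For $1\le\sigma\le L$, the same comparison gives
\begin{align}\label{eJ}
J\asymp\begin{cases}
(L/\sigma)^{2\alpha},&2\alpha>d,\\
(L/\sigma)^d\log(2L/\sigma),&2\alpha=d,\\
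(L/\sigma)^d,&2\alpha<d.
\end{cases}
\end{align}
In particular, $N\sigma^{-d}\le CJ$. For fixed $\sigma<1$, relation
\eqref{eJ} holds with constants depending on $\sigma$.

We write $\|\cdot\|_j$ for $L^j$-norms and $L_0^2(Q)$ for the centered
functions in $L^2(Q)$. The function $u_k:=e_k-c_k$ belongs to $L_0^2(Q)$.
Since $|u_k|\le2$,
\begin{align}\label{eu}
\|u_k\|_2^2=S_s(k),\qquad \|u_k\|_4^2\le2\sqrt{S_s(k)}.
\end{align}
For a family of kernels $F_k\in L^2_0(Q)\otimes L^2_0(Q)$, $k\in K$, define
\begin{align*}
D(F_k):=\frac1N\sum_{a\ne b}\sum_{k\in K}e_k(a-b)F_k(\xi_a,\xi_b),
\end{align*}
where $a$ and $b$ range over $\Lambda$.

\begin{lemma}\label{lvar}
Let $w_k$, $k\in K$, be real numbers, and put
$W:=\sum_kw_k(\cS(k)-S_s(k))$. Then
\begin{align}
\BE_s|D(F_k)|^2&\le2\sum_k\|F_k\|_2^2,\label{eoff}\\
\BE_s|W-D(w_ku_k\otimes\bar u_k)|^2
&\le\frac4N\Big(\sum_k|w_k|\sqrt{S_s(k)}\Big)^2,\label{ediag}\\
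\BE_sW^2&\le C(1+\sigma^{-d})\sum_kw_k^2S_s(k)^2.\label{evar}
\end{align}
\end{lemma}
\begin{proof}
Terms of $D(F_k)$ with different sets $\{a,b\}$ are orthogonal. The left side
of \eqref{eoff} is therefore at most
$2\sum_{a,b}\|N^{-1}\sum_ke_k(a-b)F_k\|_2^2$, which equals the right side by
Parseval's identity.

Since $\sum_ae_k(a)=0$, we have $\cS(k)=N^{-1}|\sum_ae_k(a)u_k(\xi_a)|^2$.
The difference in \eqref{ediag} is thus the centered sum of the independent
variables $N^{-1}\sum_kw_k|u_k(\xi_a)|^2$, $a\in\Lambda$, and \eqref{eu}
gives the bound. Finally, \eqref{evar} follows from the first two bounds, the
Cauchy--Schwarz inequality, $1/S_s(k)\le1+\omega_k$ and \eqref{esum}.
\end{proof}

\section{Comparison of the scores}\label{sscore}

Our main result is non-asymptotic. Its proof occupies Subsections
\ref{aone}--\ref{aproof}.

\begin{theorem}\label{tscore}
There are constants $\sigma_0\ge1$ and $C$, depending only on $d$ and
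$\alpha$, such that
\begin{align*}
\BE_s\big(\ell'(s)-\cL'(s)\big)^2\le\frac{CJ}{\sigma}
\end{align*}
whenever $\sigma_0\le\sigma\le L$ and $0\le s\le1/2$.
\end{theorem}

In particular, $J$ approximates the Fisher information
$I:=\BE_0\ell'(0)^2$ of the entire pattern, including the constant.

\begin{corollary}\label{cfisher}
If $\sigma_0\le\sigma\le L$, then $|I/J-1|\le C\sigma^{-1/2}$.
\end{corollary}
\begin{proof}
By \eqref{eS} and \eqref{eLprime}, $\BE_s\cL'(0)=sJ$. Differentiation at
$s=0$ gives $\BE_0\ell'(0)\cL'(0)=J$. Hence
$|I-J|=|\BE_0\ell'(0)(\ell'(0)-\cL'(0))|\le(CIJ/\sigma)^{1/2}$, and the
assertion follows.
\end{proof}

\begin{remark}\rm
The idea of the proof of Theorem \ref{tscore} is as follows. The derivative
of $P_s$ is essentially an average, over pairs $z,w$, of the effect of moving
one point from $z$ to $w$. Combining this move with its reverse produces the
square $(Q_z-Q_w)^2$, where the product stands for superposition of points.
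We write each factor as a sum of small changes of the laws $Q_a$, spread over
all sites $a$. This gives a quadratic form in the points, which turns out to
be the exponential score. It is not yet a density with respect to $P_s$,
because the term with indices $a,b$ has two surplus points at $a,b$ and two
vacancies at $z,w$. We repair these four defects on disjoint sets of sites,
following \cite{PS14}. The repairs are then independent of the quadratic
form, so they preserve its orthogonality relations. This is why the error
does not accumulate as $L$ grows.
\end{remark}

\section{Asymptotic sufficiency}\label{ssuff}

In this section, we consider a sequence of models with $\sigma\to\infty$ and
$\sigma\le L$. No other relation between $\sigma$ and $L$ is assumed. For
fixed $B>0$, the local alternatives form the interval
$\Theta:=[0,\min(1/2,BJ^{-1/2})]$. A {\em test} is a measurable function of
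$\eta$ with values in $[0,1]$.

\begin{theorem}\label{tsuff}
For each $\varepsilon>0$,
\begin{align}\label{esuff}
\sup_{r\in\Theta}P_r\Big(\sup_{s\in\Theta}|\ell(s)-\cL(s)|>\varepsilon\Big)\to0.
\end{align}
Moreover, for every sequence of tests $\varphi$ there are tests $\varphi^*$
of the same level, depending only on $(\cS(k))_{k\in K}$, such that
\begin{align*}
\sup_{s\in\Theta}|\BE_s\varphi-\BE_s\varphi^*|\to0.
\end{align*}
\end{theorem}
\begin{proof}
Let $r,s\in\Theta$. By \eqref{eLprime},
$|\BE_r\cL'(s)|\le|r-s|J\le B\sqrt J$. Also,
$S_r(k)/S_s(k)\le1+r\omega_k\le1+\sqrt2B$. Hence \eqref{evar} shows that
\begin{align}\label{etight}
\BE_r|\cL'(s)|\le C_B\sqrt J,
\end{align}
where $C_B$ may depend on $B$. Thus $M:=\int_\Theta|\cL'(s)|\,\D s$ satisfies
$\BE_rM\le BC_B$.

Put $\Delta:=\ell-\cL$. On the event
$\{M\le m,\,|\Delta(s)-\Delta(r)|\le1\}$, we have
$\D P_r/\D P_s=\te^{\ell(r)-\ell(s)}\le\te^{m+1}$. By continuity of $\Delta$,
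\begin{align*}
\min\Big(1,\sup_{s\in\Theta}|\Delta(s)-\Delta(r)|\Big)
\le\int_\Theta|\Delta'(s)|\,\I\{|\Delta(s)-\Delta(r)|\le1\}\,\D s.
\end{align*}
By Theorem \ref{tscore}, the $P_r$-integral of the right side over
$\{M\le m\}$ is at most
\begin{align*}
\te^{m+1}\int_\Theta\BE_s|\Delta'(s)|\,\D s\le CB\te^{m+1}\sigma^{-1/2}.
\end{align*}
Since $\Delta(0)=0$ and $P_r(M>m)\le BC_B/m$, this proves \eqref{esuff}.

Let $\varphi^*:=\BE_0[\varphi\mid(\cS(k))_{k\in K}]$ and
$Z:=\min(\te^{\cL(s)},m)$. Then $\BE_0(\varphi-\varphi^*)Z=0$, so that
\begin{align*}
|\BE_s(\varphi-\varphi^*)|\le\BE_0|\te^{\ell(s)}-Z|
\le\BE_0|\min(\te^{\ell(s)},m)-Z|+P_s(\te^{\ell(s)}>m).
\end{align*}
By \eqref{esuff}, the first term tends to zero uniformly on $\Theta$. Since
$\ell(s)\le M+|\Delta(s)|$, the second is asymptotically uniformly small if
$m$ is large.
\end{proof}

The next result includes the case $d=3$, $\alpha=2$.

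\begin{corollary}\label{climit}
Assume in addition that $2\alpha>d$ and $L/\sigma\to\infty$. Let
$s=\theta(2\pi\sigma/L)^\alpha$ for fixed $\theta>0$. Then, under $P_0$,
\begin{align*}
\ell(s)\overset{d}{\longrightarrow}\sum_m\bigg[
\frac{\theta E_m}{\theta+\|m\|^\alpha}
-\log\Big(1+\frac{\theta}{\|m\|^\alpha}\Big)\bigg].
\end{align*}
Here, $m$ runs through one element of each pair $\pm m$ in
$\Z^d\setminus\{0\}$, and the $E_m$ are independent exponential variables
with mean one.
\end{corollary}
\begin{proof}
By \eqref{eJ} and Theorem \ref{tsuff}, it suffices to treat $\cL(s)$. For
$k=2\pi m/L$, the number $s\omega_k$ is bounded by $\theta\|m\|^{-\alpha}$
and converges to it. By \eqref{evar}, the part of \eqref{eL} with $\|m\|>n$
has mean and variance $O(\sum_{\|m\|>n}\|m\|^{-2\alpha})$, which tends to
zero as $n\to\infty$. For $\|m\|\le n$, consider
$\rho_k:=(NS_0(k))^{-1/2}\sum_ae_k(a)u_k(\xi_a)$. These variables are
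centered and orthonormal, and $\rho_{-k}=\bar\rho_k$. Their summands are
uniformly small because $\alpha<d$. By Lindeberg's theorem, the variables
$\cS(k)/S_0(k)=|\rho_k|^2$ converge jointly to the $E_m$.
\end{proof}

The limit is the log-likelihood ratio for independent exponential variables
with means $\theta+\|m\|^\alpha$ against means $\|m\|^\alpha$. Thus the model
of \cite{KLH}, with known $t$, is the limit experiment of the entire pattern.

\begin{remark}\rm
A uniform random shift makes $\eta$ stationary and leaves $\cS(k)$ unchanged.
A test of the shifted pattern is a randomized test of $\eta$. Hence the second
assertion of Theorem \ref{tsuff}, and Theorem \ref{tthresh} below, also hold
for the stationary version.
\end{remark}

\section{The detection threshold}\label{sthresh}

We now allow $\sigma$ to stay fixed. Let $d_{\rm TV}$ denote total variation
distance.

\begin{theorem}\label{tthresh}
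\begin{enumerate}
\item[a)] If $\sigma_0\le\sigma\le L$, then
$d_{\rm TV}(P_0,P_s)\le Cs\sqrt J$.
\item[b)] If $\sigma$ is bounded away from zero and $s\sqrt J\to\infty$, then
a test based on a linear combination of the scattering intensities
distinguishes $P_0$ from $P_s$ with error probabilities tending to zero.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem \ref{tscore} and \eqref{evar}, $\BE_r\ell'(r)^2\le CJ$ for all
$r\le1/2$. Part a) follows from
$2d_{\rm TV}(P_0,P_s)\le\int_0^s\BE_r|\ell'(r)|\,\D r$.

To prove b), put $y_k:=s\omega_k/(1+s\omega_k)$ and $A:=\sum_ky_k^2$. The
means of $\sum_ky_k\cS(k)/S_s(k)$ under $P_s$ and $P_0$ differ by $A$. By
\eqref{evar}, both variances are $O(A)$. In view of Chebyshev's inequality,
it remains to show that $A\to\infty$. Along a subsequence on which
$s\max_k\omega_k$ is bounded, $A$ is of order $s^2J$. Along a subsequence on
which it tends to infinity, we have $L/\sigma\to\infty$ and
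$y_{2\pi m/L}\to1$ for every fixed $m\ne0$. In both cases, $A\to\infty$.
\end{proof}

\begin{example}\label{exgauss}\rm
The expected number of moved points is of order $Ns$. For Gaussian
displacements with fixed $\sigma\ge\sigma_0$, Theorem \ref{tthresh} and
\eqref{eJ} place the threshold for this number at
\begin{align*}
N^{1/3}\quad(d=3),\qquad \sqrt{N/\log N}\quad(d=4),\qquad
\sqrt N\quad(d\ge5).
\end{align*}
Above this order, the scattering intensity reveals the change. Below it, no
test is asymptotically better than guessing, even if the lattice and $\sigma$
are known.
\end{example}

\section{Small displacements}\label{ssmall}

The lower bound on $\sigma$ cannot be omitted. The proof of the following
result adapts \cite[Lemma 2.2]{PS14} to the torus.

\begin{proposition}\label{psmall}
Let $\alpha=2$ and $d\ge3$. There is a $\sigma_1>0$ such that, for fixed
$\sigma\le\sigma_1$, we have $d_{\rm TV}(P_0,P_s)\to1$ whenever
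$Ns\to\infty$. If also $s\sqrt J\to0$, then $\cL(s)\to0$ and
$\ell(s)\to-\infty$ in $P_0$-probability.
\end{proposition}

Both conditions on $s$ can hold together, since $\sqrt J=O(N^{2/3})$.

\begin{proof}
By Theorem \ref{tthresh} b) and a subsequence argument, we may assume that
$s(\log N)^d\to0$. Write $|x-y|$ for the distance on $\T$. Call a pattern
{\em tame} if its points can be labeled as $(y_z)_{z\in\Lambda}$ so that
\begin{align}\label{etame}
\sum_{i=1}^n|y_{z_i}-z_i|\le\frac14\sum_{i=1}^{n-1}|z_{i+1}-z_i|+\log N
\end{align}
for all $n$ and all distinct sites $z_1,\ldots,z_n$. Choose $\theta\ge2$ with
$\sum_{v\in\Z^d\setminus\{0\}}\te^{-\theta\|v\|/4}\le1/4$, and then
$\sigma_1$ with $\int\te^{\theta\|x\|}p_{\sigma_1}(x)\,\D x\le2$. For $s=0$,
Markov's inequality and a union bound show that the true labeling violates
\eqref{etame} with probability at most
$N^{1-\theta}\sum_{n\ge1}2^n4^{1-n}\le4/N$.

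Generate a sample from $P_s$ by moving the points with labels in a random set
$A$ in a sample $(X^0_z)$ from $P_0$. With probability tending to one,
$A\ne\emptyset$ and $(X_z^0)$ satisfies \eqref{etame}. Suppose that the new
pattern is tame as well, with labeling $(y_z)$. Let $z_1$ be the first
element of $A$ in a fixed order. As long as $y_{z_i}$ is an unmoved point,
define $z_{i+1}\notin A$ by $y_{z_i}=X^0_{z_{i+1}}$. The sites obtained are
distinct, so the sequence ends with a moved point $y_{z_n}$.

By the triangle inequality and \eqref{etame} for both labelings, the length
$l:=\sum_{i<n}|z_{i+1}-z_i|$ satisfies $l\le l/2+2\log N$. Hence
$l\le4\log N$ and $|y_{z_n}-z_1|\le6\log N$. The probability that some moved
point lands this close to $z_1$ is at most $Cs(\log N)^d$. Thus tameness has
probability tending to one under $P_0$ and to zero under $P_s$.

This proves the first assertion, which implies $\ell(s)\to-\infty$. The
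assertion on $\cL(s)$ follows from \eqref{etight}, whose proof applies to
every fixed $\sigma>0$ with a constant depending on $\sigma$.
\end{proof}

\section{Final remarks}

Our results show that the sufficiency of the scattering intensity cannot be
read off from the exponent of the structure factor. They have three
limitations. First, they concern perturbed lattices with known $\sigma$, and
our value of $\sigma_0$ is far from optimal. We do not know whether the
thresholds of Example \ref{exgauss} hold for all $\sigma$ above the critical
value of \cite{PS14}. Second, for fixed $\sigma$ we bound the loss of
information but do not show that it vanishes as $L\to\infty$. Third, the
assumption $\alpha<d$ excludes the case $d=\alpha=2$ used for the power study
in \cite{KLH}. There, for fixed $\sigma$, the value $s=J^{-1/2}$ corresponds
to a bounded expected number of moved points, and we expect a different limit
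experiment.

It would be interesting to know on which side of the dichotomy interacting
systems lie, for instance the three-dimensional Coulomb gas at high
temperature.

\section{Appendices}

Throughout, we fix $s\in[0,1/2]$, omit it from the notation, and assume that
$\sigma_0\le\sigma\le L$ with $\sigma_0$ sufficiently large.

\subsection{Moving one point}\label{aone}

For finite signed measures $\mu,\mu'$ on the space of finite point patterns
in $\T$, let $\mu\mu'$ be the image of $\mu\otimes\mu'$ under superposition.
This product is bilinear, associative and commutative. Measures on $\T$ and
$\T^2$ are regarded as measures on patterns with one and two points. For
$A\subset\Lambda$, put $Q^A:=\prod_{a\in A}Q_a$, so that $P=Q^\Lambda$. For
an integrable random variable $F$, define
\begin{align*}
[F]_A:=\BE\Big[F\,\I\Big\{\sum_{a\in A}\delta_{X_a}\in\cdot\Big\}\Big],
\qquad [F]:=[F]_\Lambda.
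\end{align*}
If $A,A'$ are disjoint and $(F,(X_a)_{a\in A})$ is independent of
$(F',(X_a)_{a\in A'})$, then $[F]_A[F']_{A'}=[FF']_{A\cup A'}$. Let
$\|\mu\|_P$ be the norm of $\D\mu/\D P$ in $L^2(P)$. Since $[F]$ has the
density $\BE[F\mid\eta]$,
\begin{align}\label{econtr}
\|[F]\|_P\le\|F\|_2.
\end{align}

We need two facts about $p_\sigma$. For $\alpha<2$, the tail asymptotics in
\cite{BG60}, together with positivity, continuity and scaling, give
\begin{align}\label{eBG}
p_\sigma(x)\asymp\sigma^\alpha(\sigma+\|x\|)^{-d-\alpha},\quad x\in\R^d.
\end{align}
Inequalities between measures are preserved by $\mathsf M_s$. For $\alpha=2$
and $j\in\{2,3\}$, Jensen's inequality applied to $\mathsf M_s$ gives
\begin{align}\label{eG}
\int q_v^jq^{1-j}\le\int p_\sigma(x-v)^jp_\sigma(x)^{1-j}\,\D x
=\te^{j(j-1)\|v\|^2/(2\sigma^2)}.
\end{align}
In both cases,
\begin{align}\label{eshift}
\int q^3/q_v^2\le C,\quad\|v\|\le3.
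\end{align}

Let $\be$ be the first unit vector and $L':=\lfloor L/25\rfloor$. We call the
disjoint sets $i\be+25\{0,\ldots,L'-1\}^d$, $0\le i\le24$, {\em reservoirs}.
Each is a copy of the discrete torus $(\Z/L'\Z)^d$ in which neighbors have
distance less than $50$. Every site is within distance $C$ of every
reservoir. We partition $\Lambda$ into five {\em classes}, each containing
five reservoirs.

The next lemma is a quantitative version, with two endpoints, of
\cite[Proposition 2.1 and Theorem 3.1]{PS14}. Shifting along paths and
passing through dyadic scales are ideas from that paper. Our paths are a
variant of the unpredictable paths of \cite{BPP98,HM98}; see \cite{AMMSS18}
for another use of such paths between two given points.

\begin{lemma}\label{lone}
Let $R$ be a reservoir, $z\in\Lambda\setminus R$ and $w\in\Lambda$. There is
a function $F=F^R_{z,w}$ of $(X_v)_{v\in R\cup\{z\}}$ such that
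\begin{align*}
[F]_{R\cup\{z\}}=Q_wQ^R,\qquad \BE F=1,\qquad \BE F^2\le1+C/\sigma.
\end{align*}
\end{lemma}
\begin{proof}
The second property follows from the first.

{\em Case 1: $\alpha=2$, so that $d\ge3$.} Identify $R$ with $(\Z/L'\Z)^d$,
and let $x,y\in R$ be closest to $z,w$, respectively. Write
$y-x\equiv(n,v)$ with $L'\le n<2L'$ and $v\in\{0,\ldots,L'-1\}^{d-1}$. Take
independent uniform vectors $V_{j,l}$ in $[0,1]^{d-1}$ and put
\begin{align*}
b(t):=\sum_{j,l}2^{-j/4}\big(2^j-|t-l2^j|\big)_+V_{j,l},
\end{align*}
where the sum extends over integers $j\ge0$ and $l\ge1$ with $(l+1)2^j\le n$.
This function is $C$-Lipschitz and vanishes at $0$ and $n$. Hence
\begin{align*}
\gamma(t):=x+\big(t,\lfloor tv/n+b(t)\rfloor\big)\bmod L',\quad t=0,\ldots,n,
\end{align*}
is a walk from $x$ to $y$ with bounded steps. Its first coordinate takes each
value at most twice.

Let $t<t'$ and suppose that $m:=\min(t'-t,n-t')\ge2$. Choose $j$ with
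$m/4<2^j\le m/2$ and $l$ with $|t'-l2^j|\le2^{j-1}$. The term $(j,l)$ of $b$
is supported in $[t,n]$, and its coefficient at $t'$ lies between
$2^{3j/4-1}$ and $L'$. Conditioning on all other terms, we see that
$\gamma(t')$ takes any given value with probability at most $Cm^{-3/2}$,
given $\gamma(0),\ldots,\gamma(t)$. Let $\gamma'$ be an independent copy of
$\gamma$, and let $I_t$ indicate that $\gamma(t)$ lies on $\gamma'$. At each
time there are at most two possible meeting points. Therefore
\begin{align*}
\BE\Big[\sum_{t'>t}I_{t'}\,\Big|\,\gamma',\gamma(0),\ldots,\gamma(t)\Big]\le C_0
\end{align*}
for a constant $C_0$. Expanding the product and conditioning successively, we
obtain
\begin{align}\label{eEIT}
\BE\prod_{t=0}^n(1+\delta I_t)\le(1+\delta)\sum_{i\ge0}(C_0\delta)^i,
\quad\delta>0.
\end{align}

Erase the loops of $\gamma$ to get distinct sites $v_1,\ldots,v_h\in R$. Put
$v_0:=z$, $v_{h+1}:=w$ and
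\begin{align*}
F_\gamma:=\prod_{i=0}^h\frac{q_{v_{i+1}}(X_{v_i})}{q_{v_i}(X_{v_i})}.
\end{align*}
This density gives $X_{v_i}$ the law $Q_{v_{i+1}}$, so
$[F_\gamma]_{R\cup\{z\}}=Q_wQ^R$. For fixed $\gamma,\gamma'$, the expectation
of $F_\gamma F_{\gamma'}$ factorizes over sites. A site used by only one path
contributes $1$. By \eqref{eG} and the Cauchy--Schwarz inequality, a site
used by both contributes at most $1+\delta$ with $\delta=C/\sigma^2$. By
\eqref{eEIT}, the average $F$ of $F_\gamma$ over $\gamma$ satisfies
$\BE F^2\le(1+\delta)^2/(1-C_0\delta)$.

{\em Case 2: $\alpha<2$.} Let $j_*$ be the largest integer with
$2^{j_*}\sigma\le L$, and let $\nu_{y,j}$ be the image of
$p_{2^j\sigma}(\cdot-y)$ under $\mathsf M_s$. Consider the chain
\begin{align*}
Q_z=\nu_{z,0},\ \ldots,\ \nu_{z,j_*},\ \nu_{w,j_*},\ \ldots,\ \nu_{w,0}=Q_w.
\end{align*}
To each member $\nu=\nu_{y,j}$ except the last, attach a set $A\subset R$ of
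at least $c(2^j\sigma)^d$ sites within distance $2^j\sigma$ of $y$. If $c$ is
small, we can make these sets disjoint by choosing them in order of
increasing $j$. Let $\nu'$ be the successor of $\nu$. By \eqref{eBG},
\begin{align*}
\nu'\le C_1\nu,\qquad Q_a\ge p(\nu+\nu'),\quad a\in A,
\end{align*}
with a constant $C_1$ and $p=c2^{-j\alpha}$. Note that
$m:=p|A|\ge c\sigma^d2^{j(d-\alpha)}\ge1$.

For $a\in A$, draw $X_a$ from $\nu$ with probability $p$, from $\nu'$ with
probability $p$, and from the remaining part of $Q_a$ otherwise. Let $n$ and
$n'$ count the first two outcomes. Given the set of the $h=n+n'$ sites
concerned, their points have the law
$2^{-h}\sum_i\binom hi(\nu')^i\nu^{h-i}$. Multiply this by $\nu'$. In the
terms with $i<h$, shift the index using
$\binom hi=\binom h{i+1}\frac{i+1}{h-i}$. In the term $i=h$, use
$\nu'\le C_1\nu$. The result is
\begin{align}\label{edom}
\nu'Q^A\le\nu\,[g]_A,\qquad g:=\frac{n'}{n+1}+C_1\I\{n=0\}.
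\end{align}
Shifting indices in the multinomial distribution gives
\begin{align*}
\BE\frac{n'(n'-1)\cdots(n'-i+1)}{(n+1)\cdots(n+l)}\le m^{i-l},\quad i\le l.
\end{align*}
We combine this with $n'^2=n'(n'-1)+n'$, with
\begin{align*}
\frac1{(n+1)^2}\le\frac1{(n+1)(n+2)}+\frac3{(n+1)(n+2)(n+3)},
\end{align*}
and with $\BE(n'+1)\I\{n=0\}\le(2m+1)\te^{-m}$. It follows that
$\BE g^2\le1+C/m$.

Iterating \eqref{edom} along the chain yields
$Q_wQ^R\le[\prod g]_{R\cup\{z\}}$, with independent factors $g$. Let $F$ be
the density of $Q_wQ^R$ with respect to $Q^{R\cup\{z\}}$, evaluated at the
points with labels in $R\cup\{z\}$. Then $\BE F^2\le\prod\BE g^2$. Since
$\alpha<d$, this product is at most $1+C\sigma^{-d}$.
\end{proof}

\subsection{Moving two points in a quadratic form}\label{atwo}

For each $\bt=(z,w,a,b)\in\Lambda^4$, let
$H_\bt\in L^2_0(Q_a)\otimes L^2_0(Q_b)$ be a real kernel. If $z\ne w$, then
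\begin{align*}
\mu_\bt:=(H_\bt\cdot Q_a\otimes Q_b)\,Q^{\Lambda\setminus\{z,w\}}
\end{align*}
is a signed measure on patterns with $N$ points. Define
\begin{align*}
\cN(H)^2:=\sup_U\sum_{a,b}\BE\Big\|\sum_{z,w}U_{z,w}H_\bt\Big\|_2^2,\qquad
\cN_1(H)^2:=\sum_{a,b}\Big(\sum_{z,w}\|H_\bt\|_2\Big)^2.
\end{align*}
Here, the norms are those of $L^2(Q_a\otimes Q_b)$, and the supremum is over
all families of real random variables with $\BE U_{z,w}^2\le1$. Minkowski's
inequality and orthogonality give
\begin{align}\label{eN1}
\cN(H)\le\cN_1(H),\qquad
\Big\|\sum_{\bt:a\ne b}H_\bt(X_a,X_b)\Big\|_2\le\sqrt2\,\cN_1(H).
\end{align}
Let $\cD$ be the set of all $\bt$ with four distinct entries.

\begin{proposition}\label{ptwo}
We have
\begin{align*}
\Big\|\sum_{\bt\in\cD}\big(\mu_\bt-[H_\bt(X_a,X_b)]\big)\Big\|_P
\le C\sigma^{-1/2}\cN(H).
\end{align*}
\end{proposition}
\begin{proof}
We start with a standard decoupling step; see \cite{dlPG99}. Color the sites
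independently and uniformly with four colors. The sum over $\cD$ is $4^4$
times the expected sum over those $\bt$ whose entries have the colors
$1,2,3,4$, in this order. Split the latter sum into $5^4$ parts according to
the classes of the entries. By the triangle inequality, it suffices to treat
a sum over $Z\times W\times A\times B$, where the four sets are disjoint and
one class meets none of them.

In that class, take four reservoirs $R_1,\ldots,R_4$ and two distinct sites
$o,o'$ of the fifth. Put
\begin{align*}
U_{z,w}:=F^{R_1}_{z,o}F^{R_2}_{w,o'},\qquad
V_{a,b}:=F^{R_3}_{o,a}F^{R_4}_{o',b}.
\end{align*}
These four factors and $H_\bt(X_a,X_b)$ depend on disjoint sets of sites. By
Lemma \ref{lone}, the factors replace the laws $Q_z,Q_w,Q_o,Q_{o'}$ in the
product $Q^\Lambda$ by $Q_o,Q_{o'},Q_a,Q_b$. Therefore
\begin{align*}
\mu_\bt=[U_{z,w}V_{a,b}H_\bt(X_a,X_b)].
\end{align*}
Moreover, $\BE(U_{z,w}-1)^2$ and $\BE(V_{a,b}-1)^2$ are at most $C/\sigma$.
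By \eqref{econtr}, we have to bound the $L^2$-norm of
\begin{align*}
\sum_{a,b}(V_{a,b}-1)\sum_{z,w}U_{z,w}H_\bt(X_a,X_b)
+\sum_{a,b}\sum_{z,w}(U_{z,w}-1)H_\bt(X_a,X_b).
\end{align*}
The three families $(U_{z,w})$, $(V_{a,b})$ and $(X_v)_{v\in A\cup B}$ are
independent, and $H_\bt$ is centered in each variable. In both sums, terms
with different $(a,b)\in A\times B$ are therefore orthogonal. In the first
sum, the second moment of $V_{a,b}-1$ factors out of each term. Extending the
coefficients by zero outside $Z\times W$, we see from the definition of $\cN$
that each sum has second moment at most $C\cN(H)^2/\sigma$.
\end{proof}

\subsection{Proof of Theorem \ref{tscore} (comparison of the scores)}
\label{aproof}

We write $S_k:=S_s(k)$, $\tau:=\sigma^{-d}$ and $b_k:=c_k^2+\tau^2$. Since
$c_k^2/S_k\le\omega_k$ and $1/S_k\le1+\omega_k$, relations \eqref{esum} and
\eqref{eJ} give
\begin{align}\label{esums}
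\tau^2\sum_kS_k^{-2}\le C\tau J,\qquad
\sum_k\frac{b_k}{S_k}\le C\tau N,\qquad
\sum_k\frac{b_k}{S_k^2}\le CJ.
\end{align}
By the Cauchy--Schwarz inequality,
\begin{align}\label{e32}
\frac1N\Big(\sum_kb_kS_k^{-3/2}\Big)^2\le C\tau J.
\end{align}

\medskip\noindent{\em Step 1: Spreading a point over all sites.}
Put $\bar q:=\sum_zq_z$ and, for $k\in K$,
\begin{align*}
\psi_k:=\frac1{\bar q}\sum_ze_k(z)q_z,\qquad
\lambda_k:=\int|\psi_k|^2q,\qquad r_k:=\psi_ke_{-k}-c_k.
\end{align*}
(The $\lambda_k$ are eigenvalues of the matrix $(\int q_zq_w/\bar q)_{z,w}$
used in \cite{HNW24}.) For $z\in\Lambda$, we have
$\psi_k(x+z)=e_k(z)\psi_k(x)$. Hence $|\psi_k|$ and $r_k$ are
$\Z^d$-periodic, and
\begin{align}\label{emean}
\int\psi_kq=\frac1N\sum_ze_{-k}(z)\int\psi_kq_z
=\frac1N\int|\psi_k|^2\bar q=\lambda_k.
\end{align}
The Fourier series of $q$ shows that
\begin{align*}
\bar q=1+\sum_gc_ge_g,\qquad \bar q\,r_k=\sum_g(c_{k+g}-c_kc_g)e_g,
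\end{align*}
where $g$ ranges over $2\pi\Z^d\setminus\{0\}$. All points on the segment
from $g$ to $g+k$ have norm at least $\|g\|/2$. By the mean value theorem,
both $\sum_gc_g$ and $\|k\|^{-1}\sum_g|c_{k+g}-c_g|$ thus decay faster than
any power of $\sigma$, uniformly in $k$ and $s$. Furthermore,
$\|k\|^2\le CS_k$ and $1-c_k\le S_k$. For large $\sigma_0$, it follows that
\begin{align}\label{ealias}
|\bar q-1|\le\tau,\qquad |r_k|\le\tau\sqrt{S_k}.
\end{align}
Since $\int r_kq=N^{-1}\int r_k\bar q=0$, we have
$\lambda_k=c_k^2+\|r_k\|_2^2<1$. Define
\begin{align*}
f_k:=\frac{\psi_k-\lambda_k}{1-\lambda_k}
=\frac{c_ku_k+e_kr_k-\|r_k\|_2^2}{S_k-\|r_k\|_2^2},\qquad
\tilde f_k:=\frac{c_ku_k}{S_k}.
\end{align*}
Both functions belong to $L_0^2(Q)$; for $f_k$, this is \eqref{emean}. By
\eqref{ealias}, $|f_k-\tilde f_k|\le C\tau S_k^{-1/2}+C\tau^2|\tilde f_k|$.
Together with \eqref{eu}, this gives
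\begin{align}\label{ef}
\|f_k-\tilde f_k\|_2^2\le\frac{C\tau^2}{S_k},\qquad
\|f_k\|_2^2\le\frac{Cb_k}{S_k},\qquad
\|f_k\|_4^2\le\frac{Cb_k}{S_k^{3/2}}.
\end{align}
For sites $z,a$, let
\begin{align*}
\zeta_a^z(x):=\frac1N\sum_{k\in K}e_k(a-z)f_k(x-a).
\end{align*}
This function is real, because $f_k$ depends only on $k$ modulo $2\pi\Z^d$
and $f_{-k}=\bar f_k$. It belongs to $L_0^2(Q_a)$, and
$\sum_z\zeta_a^z=0$. We have
\begin{align*}
\sum_ae_k(a)f_k(\cdot-a)q_a
=\sum_a\frac{\psi_k-e_k(a)\lambda_k}{1-\lambda_k}\,q_a
=\psi_k\bar q=\sum_we_k(w)q_w.
\end{align*}
Fourier inversion on $\Lambda$ now yields
\begin{align}\label{espread}
\sum_a\zeta_a^zq_a=q_z-\bar q/N.
\end{align}

\medskip\noindent{\em Step 2: The derivative of $P_s$.}
Let $Q_*$ be the uniform law on $\T$, and put $\bar Q:=N^{-1}\sum_wQ_w$.
Since $2(1-s)\partial_sQ_z=Q_*-Q_z$, the product rule gives
$2(1-s)\partial_sP=\mu^{(1)}+\mu^{(2)}$, where
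\begin{align*}
\mu^{(1)}:=\sum_z(\bar Q-Q_z)Q^{\Lambda\setminus\{z\}},\qquad
\mu^{(2)}:=\sum_z(Q_*-\bar Q)Q^{\Lambda\setminus\{z\}}.
\end{align*}
Symmetrization in $z$ and $w$ shows that
\begin{align*}
\mu^{(1)}=\frac1N\sum_{z\ne w}(Q_w-Q_z)Q_wQ^{\Lambda\setminus\{z,w\}}
=\frac1{2N}\sum_{z\ne w}(Q_z-Q_w)^2Q^{\Lambda\setminus\{z,w\}}.
\end{align*}
We insert \eqref{espread} into both factors of the square. In the notation of
Subsection \ref{atwo}, we obtain
\begin{align}\label{eH}
\mu^{(1)}=\sum_{\bt:z\ne w}\mu_\bt,\qquad
H_\bt:=\frac1{2N}(\zeta_a^z-\zeta_a^w)\otimes(\zeta_b^z-\zeta_b^w).
\end{align}
By $\sum_z\zeta_a^z=0$ and Parseval's identity, the associated quadratic form
is
\begin{align}\label{eY}
Y:=\sum_{\bt:a\ne b}H_\bt(X_a,X_b)
=\sum_{a\ne b}\sum_z\zeta_a^z(X_a)\zeta_b^z(X_b)=D(f_k\otimes\bar f_k).
\end{align}

\medskip\noindent{\em Step 3: Distinct indices.}
Put
\begin{align*}
\Gamma_{z,z'}:=\sum_a\int\zeta_a^z\zeta_a^{z'}q_a
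=\frac1N\sum_k\|f_k\|_2^2\,e_k(z'-z).
\end{align*}
We expand the squares in the definition of $\cN(H)$ and first sum over $a$
and $b$. Since $|\BE U_{z,w}U_{z',w'}|\le1$, we get
\begin{align*}
\cN(H)^2&\le\frac1{4N^2}\sum_{z,w,z',w'}
(\Gamma_{z,z'}-\Gamma_{z,w'}-\Gamma_{w,z'}+\Gamma_{w,w'})^2\\
&\le4\sum_{z,z'}\Gamma_{z,z'}^2=4\sum_k\|f_k\|_2^4\le CJ,
\end{align*}
where the last step uses \eqref{ef}, $b_k\le2$ and \eqref{esums}. By
Proposition \ref{ptwo}, the terms with $\bt\in\cD$ contribute at most
$C(J/\sigma)^{1/2}$ to $\|\mu^{(1)}-[Y]\|_P$.

\medskip\noindent{\em Step 4: Coinciding indices.}
As $H_\bt=0$ for $z=w$, it remains to consider the set $\cC$ of all
$\bt\notin\cD$ with $z\ne w$. For each $\bt\in\cC$, choose
$i,j\in\{0,1,2,3\}$ such that $a':=a+i\be$ and $b':=b+j\be$ satisfy
$\bt':=(z,w,a',b')\in\cD$. The kernel
\begin{align*}
H'_{\bt'}:=H_\bt\cdot\big((q_a/q_{a'})\otimes(q_b/q_{b'})\big)
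\end{align*}
is centered in each variable under $Q_{a'}\otimes Q_{b'}$, and it defines the
same measure $\mu_\bt$. Define $h\ge0$ on $\Lambda$ and the number $G$ by
\begin{align*}
h(a-z)^2:=\sum_{i=0}^3\int\frac{(\zeta_a^zq_a)^2}{q_{a+i\be}},\qquad
G:=\sum_vh(v)^2.
\end{align*}
By Parseval's identity, the Cauchy--Schwarz inequality and \eqref{eshift},
\begin{align*}
G=\frac1N\sum_{i=0}^3\sum_k\int|f_k|^2\frac{q^2}{q_{i\be}}
\le\frac CN\sum_k\|f_k\|_4^2.
\end{align*}
Hence $NG^2\le C\tau J$, by \eqref{ef} and \eqref{e32}. The norms of both
$H_\bt$ and $H'_{\bt'}$ are at most
\begin{align*}
n_\bt:=\frac1{2N}\big(h(a-z)+h(a-w)\big)\big(h(b-z)+h(b-w)\big).
\end{align*}
If $a=b$, then $\sum_{z,w}n_\bt\le2G$. If $a\ne b$ and $\bt\in\cC$, then one
of $z,w$ equals one of $a,b$. Since $h\le\sqrt G$ and
$\sum_vh(v)\le\sqrt{NG}$, the terms with $z=a$ sum to at most
$\sqrt G\,(h(b-a)+\sqrt{G/N})$. The other three cases are analogous. Thus
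\begin{align*}
\sum_{a,b}\Big(\sum_{z,w:\,\bt\in\cC}n_\bt\Big)^2\le CNG^2\le C\tau J.
\end{align*}
This bounds $\cN_1^2$ for the restriction of $H$ to $\cC$. It also bounds
$\cN_1^2$ for each of the sixteen families $H'$ obtained by fixing $(i,j)$.
Proposition \ref{ptwo} and \eqref{eN1} therefore give
\begin{align*}
\Big\|\sum_{\bt\in\cC}\mu_\bt\Big\|_P^2
+\Big\|\sum_{\bt\in\cC:\,a\ne b}H_\bt(X_a,X_b)\Big\|_2^2\le C\tau J.
\end{align*}
In view of Step 3 and $\tau\le1/\sigma$, we have proved that
\begin{align}\label{emain}
\|\mu^{(1)}-[Y]\|_P^2\le CJ/\sigma.
\end{align}

\medskip\noindent{\em Step 5: The measure $\mu^{(2)}$.}
The function $\beta:=1/\bar q-1$ is $\Z^d$-periodic, so
$\int\beta q_a=N^{-1}\int\beta\bar q=0$. By \eqref{ealias},
$|\beta|\le2\tau$. Moreover,
\begin{align*}
\mu^{(2)}=\frac1N\sum_z\sum_a(\beta\cdot Q_a)Q^{\Lambda\setminus\{z\}}.
\end{align*}
Fix $z$. The term $a=z$ equals $[\beta(X_z)]$. For the sites $a\ne z$ in a
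given class, choose a reservoir $R$ outside that class with $z\notin R$. By
Lemma \ref{lone}, their terms equal $[\beta(X_a)F^R_{z,a}]$. The variables in
these brackets are orthogonal and have norm at most $C\tau$. Summing over the
five classes and averaging over $z$, we obtain
\begin{align}\label{emu2}
\|\mu^{(2)}\|_P^2\le C\tau^2N\le C\tau J.
\end{align}

\medskip\noindent{\em Step 6: Identification of $Y$.}
Since $(1-s)\partial_sS_k=c_k^2$,
\begin{align*}
2(1-s)\cL'(s)=\sum_k\frac{c_k^2}{S_k^2}\big(\cS(k)-S_k\big).
\end{align*}
By \eqref{ediag} and \eqref{e32}, the squared $L^2$-distance between this
variable and $\tilde Y:=D(\tilde f_k\otimes\overline{\tilde f_k})$ is at most
$C\tau J$. By \eqref{eY}, \eqref{eoff}, \eqref{ef} and \eqref{esums},
\begin{align*}
\|Y-\tilde Y\|_2^2
\le2\sum_k\|f_k-\tilde f_k\|_2^2\big(\|f_k\|_2+\|\tilde f_k\|_2\big)^2
\le C\tau^2\sum_kS_k^{-2}\le C\tau J.
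\end{align*}
Combining these bounds with \eqref{emain}, \eqref{emu2} and \eqref{econtr},
we arrive at
\begin{align*}
\big\|2(1-s)\big(\partial_sP-[\cL'(s)]\big)\big\|_P^2\le CJ/\sigma.
\end{align*}
Since $\cL'(s)$ is a function of $\eta$, the measure
$\partial_sP-[\cL'(s)]$ has the density $\ell'(s)-\cL'(s)$ with respect to
$P$. As $2(1-s)\ge1$, the theorem follows. \qed

\begin{thebibliography}{99}

\bibitem{AMMSS18} E. Abbe, L. Massouli\'e, A. Montanari, A. Sly and
N. Srivastava. Group synchronization on grids. {\em Math. Stat. Learn.} 1
(2018), 227--256.

\bibitem{BPP98} I. Benjamini, R. Pemantle and Y. Peres. Unpredictable paths
and percolation. {\em Ann. Probab.} 26 (1998), 1198--1211.

\bibitem{Bjorklund26} M. Bj\"orklund. Randomized spectral inference for
hyperuniformity. arXiv:2609.27961, 2026.

\bibitem{BG60} R. M. Blumenthal and R. K. Getoor. Some theorems on stable
processes. {\em Trans. Amer. Math. Soc.} 95 (1960), 263--273.

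\bibitem{dlPG99} V. H. de la Pe\~na and E. Gin\'e. {\em Decoupling: From
Dependence to Independence}. Springer, 1999.

\bibitem{GNZ10} G. K. Golubev, M. Nussbaum and H. H. Zhou. Asymptotic
equivalence of spectral density estimation and Gaussian white noise.
{\em Ann. Statist.} 38 (2010), 181--214.

\bibitem{HM98} O. H\"aggstr\"om and E. Mossel. Nearest-neighbor walks with
low predictability profile and percolation in $2+\varepsilon$ dimensions.
{\em Ann. Probab.} 26 (1998), 1212--1231.

\bibitem{HNW24} Y. Han and J. Niles-Weed. Approximate independence of
permutation mixtures. arXiv:2408.09341, 2024.

\bibitem{HGBL23} D. Hawat, G. Gautier, R. Bardenet and R. Lachi\`eze-Rey. On
estimating the structure factor of a point process, with applications to
hyperuniformity. {\em Stat. Comput.} 33 (2023), article 61.

\bibitem{HS13} A. E. Holroyd and T. Soo. Insertion and deletion tolerance of
point processes. {\em Electron. J. Probab.} 18 (2013), 1--24.

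\bibitem{KLH} M. A. Klatt, G. Last and N. Henze. A genuine test for
hyperuniformity. arXiv:2210.12790.

\bibitem{LH25} Y. Liang and Y. Han. Sharp mean-field analysis of permutation
mixtures and permutation-invariant decisions. arXiv:2509.12584, 2025.

\bibitem{Mastrilli25} G. Mastrilli. Minimax estimation of the structure
factor of spatial point processes. arXiv:2511.14551, 2025.

\bibitem{MBL26} G. Mastrilli, B. B{\l}aszczyszyn and F. Lavancier. Estimating
the hyperuniformity exponent of point processes. {\em Bernoulli} 32 (2026),
3300--3326.

\bibitem{McCullagh14} P. McCullagh. An asymptotic approximation for the
permanent of a doubly stochastic matrix. {\em J. Stat. Comput. Simul.} 84
(2014), 404--414.

\bibitem{PS14} Y. Peres and A. Sly. Rigidity and tolerance for perturbed
lattices. arXiv:1409.4490, 2014.

\bibitem{Torquato18} S. Torquato. Hyperuniform states of matter. {\em Phys.
Rep.} 745 (2018), 1--95.

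\bibitem{TS03} S. Torquato and F. H. Stillinger. Local density fluctuations,
hyperuniformity, and order metrics. {\em Phys. Rev. E} 68 (2003), 041113.

\bibitem{Whittle53} P. Whittle. Estimation and information in stationary time
series. {\em Ark. Mat.} 2 (1953), 423--434.

\end{thebibliography}
\end{document}
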